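\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\hV}{\widehat{V}}

\begin{document}

\title{\itshape Quantum Gate Generation by Polynomial and Sinusoidal Controls: an Exact Parameter Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
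\maketitle

\begin{abstract}
A controllable quantum system on $\SU(n)$ with $m$ independent inputs is driven by controls having $M$ free coefficients per input. The gates so generated form a set of dimension at most $\min\{mM,n^2-1\}$. The main result shows that every such system attains this bound, which is the rank of the Jacobian for almost all coefficients, in two settings. In the first, the system is driftless, $M\geq m$, and the controls are polynomials of degree less than $M$, or sums of the first $M$ harmonics of $\sin(2\pi t/T)$ applied for half a period. In the second, a drift is allowed, $M\geq m+1$, the controls are such polynomials, and the final time avoids a discrete set. The count extends to Fourier pulses with generic frequencies. It also gives an exact version of $T$-sampling stabilization. For a driftless system with $m\leq n$, exactly $\lceil (n^2-1)/m\rceil$ harmonics are necessary and sufficient to obtain $X(jT)=X_{goal}$ for every gate, by changing the amplitudes of a fixed generic reference control during the first half of each period. The proof uses differential Galois theory to reduce the rank computation to linear algebra.
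\end{abstract}

\section{Introduction}

Let a closed quantum system be modelled by
\begin{equation}\label{sys}
 \dot X(t)=\Big(S_0+\sum_{k=1}^m u_k(t)S_k\Big)X(t),\qquad X(0)=I,
\end{equation}
where $X\in\SU(n)$, $n\geq2$, $S_k\in\mathfrak{su}(n)$, and $S_1,\dots,S_m$ are linearly independent. The system is \emph{driftless} if $S_0=0$. It is \emph{controllable} if $S_0,\dots,S_m$ generate the Lie algebra $\mathfrak{su}(n)$ \cite{JS}. Write $N=n^2-1$. The present work starts from the following problem.

\begin{definition}\label{problem} (\emph{exact $T$-sampling generation problem})
Find a family of $T$-periodic controls, depending smoothly on as few real parameters as possible, such that every $X_{goal}\in\SU(n)$ equals $X(jT)$ for some member of the family and some $j\in\NN$.
\end{definition}

The asymptotic version $X(jT)\to X_{goal}$ was posed and solved for driftless systems by Silveira, Pereira da Silva and Rouchon \cite{SPR}. They track the periodic trajectory produced by the reference controls
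\begin{equation}\label{sine}
 u_k(t)=\sum_{\ell=1}^M a_{k,\ell}\sin(\ell\omega t),\qquad \omega=2\pi/T .
\end{equation}
Their $M$ comes from an existence theorem and is not estimated. The control that they apply also contains a feedback term, so it is no longer a finite sum of harmonics. This leaves a basic question: how many harmonics does a gate need?

Fewer than $N$ parameters can only reach a null set. A common rule in numerical quantum control says that this is the only obstruction, so that each parameter contributes one dimension until the group is filled. This paper proves the rule for every controllable system \eqref{sys} driven by polynomials of degree less than $M$: the map from coefficients to gates has generic rank
\[
 \min\{mM,\;n^2-1\}.
\]
Without drift one needs $M\geq m$, and the result also holds for the controls \eqref{sine} on $[0,T/2]$. With drift one needs $M\geq m+1$ and a final time outside a discrete set. No genericity or nonresonance is required of the $S_k$. For driftless systems with $m\leq n$, the problem of Definition~\ref{problem} is then solved with $\lceil N/m\rceil$ harmonics, which is the lower bound given by counting.

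The Jacobian has no closed form, and the proof does not evaluate it. Along a polynomial control, one shows that the time, the propagator and the columns of the Jacobian satisfy no algebraic relations except those coming from integration by parts. The propagator may therefore be replaced by an arbitrary unitary matrix. What remains is a finite linear system, whose kernel is bounded by perturbing a degenerate control.

The tracking method of \cite{SPR} rests on Coron's Return Method \cite{Cor}; see also \cite{Son,Ara}. These works provide loops along which the linearized system is controllable by \emph{arbitrary} inputs. They do not say how many basis functions are enough. Lloyd and Montangero \cite{LM} gave the counting lower bound, together with an upper bound that diverges as the tolerance tends to zero. Numerical evidence that the lower bound is essentially attained appears in \cite{CCM,MR,Rach}, and different bases are compared in \cite{Pag}. The theory of overparametrization \cite{Lar} bounds the rank from above by the dimension of the Lie algebra. For Carnot groups, Lerario, Rizzi and Tiberio \cite{LRT} prove surjectivity on polynomials of large enough degree, and on a space of controls, depending on the group, whose dimension is one more than that of the group. For circuits of two-qubit gates, linear growth of the dimension is proved in \cite{Haf}. The closest precedent for exact generation is due to Harel and Akulin \cite{HA}. They perturb a piecewise constant loop with $n^2$ switching times and repeat it, under a nondegeneracy condition that must be checked for each system. Their repetition device is used below.

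The remainder is arranged as follows. Sections~\ref{laws} and~\ref{appl} describe the control laws and some examples. Section~\ref{results} states the main results. Section~\ref{reduction} reduces them to linear algebra, and Sections~\ref{proofmain} and~\ref{proofsingle} complete the proofs. Section~\ref{concl} discusses what is left open. Two Lie algebraic lemmas are proved in the Appendices.

\section{Gate Generation with Finitely Many Parameters}

System \eqref{sys} is assumed controllable throughout. One writes $\fg=\mathfrak{su}(n)$, with inner product $\langle y,z\rangle=-\mathrm{Tr}(yz)$, so that each $\ad_y=[y,\cdot]$ is skew-symmetric. Set
\[
 V=\mathrm{span}\{S_1,\dots,S_m\},\qquad \hV=V+\RR S_0,\qquad \widehat m=\dim\hV .
\]
Thus $2\leq\widehat m\leq m+1$, and $\widehat m=m$ in the driftless case. For a vector space $E$, the symbol $E[x]$ denotes the polynomials with coefficients in $E$, and $E[x]_d$ those of degree at most $d$. The complexification of $E$ is $E_\CC$. \emph{Almost all} means outside a closed set of Lebesgue measure zero. A subset of $\RR$ is called \emph{discrete} if it is finite in every bounded interval.

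\subsection{Control Laws}\label{laws}

Let $\mathcal P_M$ be the space of controls whose $m$ components are real polynomials of degree less than $M$. It has dimension $mM$. Define the real analytic map
\[
 F_T:\mathcal P_M\to\SU(n),\qquad F_T(u)=X(T).
\]

Now let $S_0=0$, and let $G(\ba)=X(T/2)$ be the gate produced by \eqref{sine} with amplitudes $\ba=(a_{k,\ell})\in\RR^{mM}$. Put $x=(1-\cos\omega t)/2$. The quotient $\sin(\ell\omega t)/\sin(\omega t)$ is a polynomial of degree exactly $\ell-1$ in $x$. Hence $u_k(t)\,dt=p_k(x)\,dx$ for a linear isomorphism $\ba\mapsto p\in\mathcal P_M$, and
\begin{equation}\label{GF}
 G(\ba)=F_1(p).
\end{equation}
During $[T/2,T]$ the variable $x$ returns from $1$ to $0$, so the propagator of that interval is $G(\ba)^{-1}$.

Fix reference amplitudes $\bar\ba$. The \emph{switched control law} is the continuous $T$-periodic control given by
\begin{equation}\label{switched}
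 u_k(t)=\begin{cases}\sum_{\ell=1}^M a_{k,\ell}\sin(\ell\omega t), & 0\leq t\leq T/2,\\[2pt]
 \sum_{\ell=1}^M \bar a_{k,\ell}\sin(\ell\omega t), & T/2\leq t\leq T.\end{cases}
\end{equation}
Its free parameter is $\ba$, and it produces
\begin{equation}\label{power}
 X(jT)=\big(G(\bar\ba)^{-1}G(\ba)\big)^j .
\end{equation}

\subsection{Application to Quantum Control}\label{appl}

A controllable model on $\mathrm U(n)$ takes the form \eqref{sys} once the traces are removed and dependent inputs are discarded. Gates are then generated up to a global phase. For a driftless register of $q$ qubits with $m\leq2^q$ inputs, the results below show that \eqref{switched} reaches every gate with $\lceil(4^q-1)/m\rceil$ harmonics and no fewer. Three qubits with seven inputs, for instance, need exactly nine harmonics, for every controllable choice of the Hamiltonians. The two-qubit model of \cite{SPR} has $n=4$ and $m=5$, and five harmonics suffice.

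The hypothesis $M\geq m$ cannot simply be dropped. Take $n=4$, $m=5$, $S_0=0$ and $S_k=\iota\gamma_k$, where $\iota^2=-1$ and the $\gamma_k$ are anticommuting Hermitian involutions. The $S_k$ and their brackets span $\mathfrak{su}(4)$. A control in $\mathcal P_M$ with $M\leq5$ stays in an $M$-dimensional subspace of $V$, which generates a subgroup of dimension $M(M+1)/2$. These subspaces depend on $M(5-M)$ parameters. The generated gates thus have dimension at most $12$ for $M=3$ and at most $14$ for $M=4$, although $mM\geq15$ in both cases.

\subsection{Main Results}\label{results}

\begin{theorem}\label{main}(Exact Parameter Count)
Assume that \eqref{sys} is controllable and $M\geq\widehat m$. There is a discrete set $\mathcal E$ such that, for every $T>0$ not in $\mathcal E$,
\[
 \mathrm{rank}\,dF_T(u)=\min\{mM,\;n^2-1\}\qquad\text{for almost all }u\in\mathcal P_M .
\]
If $S_0=0$, then one may take $\mathcal E=\emptyset$, and $dG(\ba)$ has the same rank for almost all $\ba\in\RR^{mM}$.
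\end{theorem}

With one input, the count is also exact for targets that prescribe only a part of the gate.

\begin{theorem}\label{single}(Single Input)
Assume that \eqref{sys} is controllable, $m=1$ and $M\geq3$. Let $K$ be a proper closed subgroup of $\SU(n)$. For all $T>0$ outside a discrete set, the map $u\mapsto F_T(u)K$ has rank $\min\{M,\dim\SU(n)/K\}$ at almost all $u\in\mathcal P_M$. In particular, for any given initial pure state, the rank of the final state modulo phase is $\min\{M,2n-2\}$ for such $T$ and $u$.
\end{theorem}

The next statement covers Fourier pulses with random frequencies, as used in \cite{CCM,Pag}.

\begin{corollary}\label{fourier}
Let $M=2L$, and let $T$ be a time allowed by Theorem~\ref{main} (resp.\ Theorem~\ref{single}). For almost all $(\omega_1,\dots,\omega_L)\in\RR^L$, the rank formula of that theorem remains true when $\mathcal P_M$ is replaced by the controls
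$u_k(t)=\sum_{\ell=1}^L(a_{k,\ell}\sin\omega_\ell t+b_{k,\ell}\cos\omega_\ell t)$.
\end{corollary}

\begin{proof}
When the $\omega_\ell^2$ are distinct and nonzero, these controls are the solutions of $\prod_\ell(\partial_t^2+\omega_\ell^2)u_k=0$. Parametrize the solutions by $u_k^{(i)}(0)$, $i<M$. They then depend analytically on the frequencies, and at zero frequencies they form $\mathcal P_M$. So a minor of the required size is an analytic function of the initial data and the frequencies that is not identically zero.
\end{proof}

One can now solve the problem of Definition~\ref{problem}.

\begin{theorem}\label{exact}(Exact Generation of Every Gate)
Assume that \eqref{sys} is controllable and driftless, and let $T>0$.
\begin{itemize}
\item[(a)] Suppose that $M\geq m$ and $mM\geq n^2-1$. For almost all $\bar\ba$ and every neighbourhood $\mathcal N$ of $\bar\ba$, there is $j_0$ with the following property. For all $j\geq j_0$ and all $X_{goal}\in\SU(n)$, some $\ba\in\mathcal N$ in \eqref{switched} gives $X(jT)=X_{goal}$.
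\item[(b)] Suppose that $mM<n^2-1$. For every fixed $\bar\ba$, the gates $X(jT)$ with $\ba\in\RR^{mM}$ and $j\in\NN$ form a set of Haar measure zero.
\end{itemize}
Hence, if $m\leq n$, the least $M$ for which \eqref{switched} can generate every gate is $\lceil(n^2-1)/m\rceil$.
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{main}, $G$ is a submersion at almost all $\bar\ba$, and then $G(\bar\ba)^{-1}G(\mathcal N)$ is a neighbourhood of $I$. Every gate is $\exp(Y)$ with $Y$ in a fixed ball of $\fg$. For $j$ large, uniformly in $Y$, one can solve $G(\bar\ba)^{-1}G(\ba)=\exp(Y/j)$ with $\ba\in\mathcal N$. Now apply \eqref{power}.

(b) By \eqref{power}, the set is a countable union of smooth images of $\RR^{mM}$.

The last assertion follows because $m\leq n$ implies $\lceil N/m\rceil\geq m$.
\end{proof}

\begin{remark}
There is a version with drift. Let $M\geq\widehat m$, $mM\geq N$ and $T\notin\mathcal E$. Elements of finite order are dense in $\SU(n)$, so some regular point $\bar u$ of $F_T$ satisfies $F_T(\bar u)^q=I$ for an integer $q\geq1$. A pulse $u\in\mathcal P_M$ followed by $q-1$ copies of $\bar u$ produces $F_T(\bar u)^{-1}F_T(u)$. Repeating this block generates every gate exactly, again with $mM$ free parameters.
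\end{remark}

\begin{remark}
If $mM\leq N$ in Theorem~\ref{main}, then $F_T$ is an immersion almost everywhere. A pulse drawn from a density therefore produces, with probability one, a gate outside any given countable union of smooth families with fewer than $mM$ parameters. By the dimension argument of \cite{Haf}, on a qubit register every exact circuit for that gate has at least $mM/15$ two-qubit gates.
\end{remark}

\subsection{Reduction to Linear Algebra}\label{reduction}

Call $A\in\fg[x]$ \emph{generating} if its coefficients generate $\fg$. Fix such an $A$ and a point $x_0\in\RR$. Let $\Phi$ be the solution of $\Phi'=A\Phi$, $\Phi(x_0)=I$. It is entire, and it is unitary for real $x$. For $w,B\in\fg[x]$ define
\[
 Y_w(x)=\int_{x_0}^x\Phi(s)^{-1}w(s)\Phi(s)\,ds,\qquad \nabla B=B'-[A,B].
\]
The variation of $\Phi(x)$ caused by a variation $w$ of $A$ is $\Phi(x)Y_w(x)$. Since $(\Phi^{-1}B\Phi)'=\Phi^{-1}(\nabla B)\Phi$, one has
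\begin{equation}\label{parts}
 Y_{\nabla B}(x)=\Phi(x)^{-1}B(x)\Phi(x)-B(x_0).
\end{equation}

\begin{lemma}\label{degree}
The map $\nabla$ is injective on $\fg[x]$. If $\nabla B\in\fg[x]_d$, then $B\in\fg[x]_{d+1}$.
\end{lemma}

\begin{proof}
If $\nabla B\in\fg[x]_d$, then \eqref{parts} and unitarity give $\|B(x)\|=O(|x|^{d+1})$ as $x\to\pm\infty$. If $\nabla B=0$, then $B$ is bounded on $\RR$, hence constant. It then commutes with the coefficients of $A$, so it vanishes.
\end{proof}

The next proposition says that \eqref{parts} accounts for all algebraic relations. Its framework is Picard--Vessiot theory \cite{PS}, and Step~3 is the usual computation of a unipotent radical \cite{BS,Ber}. The whole argument is included.

\begin{proposition}\label{dense}
Let $A$ be generating, and let $w_1,\dots,w_p\in\fg[x]$ be linearly independent modulo $\nabla\fg[x]$. Then the curve
$x\mapsto(x,\Phi(x),Y_{w_1}(x),\dots,Y_{w_p}(x))$
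is Zariski dense in $\CC\times\SL_n(\CC)\times\fg_\CC^p$.
\end{proposition}

\begin{proof}
\emph{Step 1: the Galois group.} Make $\Gamma=\SL_n(\CC)\times\fg_\CC^p$ an algebraic group by the law $(g,Y)(h,Z)=(gh,h^{-1}Yh+Z)$. Put $\Psi=(\Phi,Y_{w_1},\dots,Y_{w_p})$. The solutions of the polynomial differential equation
\[
 g'=A(x)g,\qquad Y_i'=g^{-1}w_i(x)g
\]
are the curves $\Psi(x)\gamma$, $\gamma\in\Gamma$. Let $\mathcal Z\subset\CC\times\Gamma$ be the Zariski closure of the graph of $\Psi$. It is irreducible, because $\Psi$ is entire. Its ideal is stable under differentiation along the equation. Hence a solution whose graph meets $\mathcal Z$ stays in $\mathcal Z$.

Let $H=\{\gamma:(x_0,\gamma)\in\mathcal Z\}$. It follows that
\[
 \mathcal Z=\{(x,\Psi(x)\gamma):x\in\CC,\ \gamma\in H\}.
\]
For $\gamma\in H$, taking closures gives $\mathcal Z\gamma\subset\mathcal Z$, and equality holds by dimension. Thus $H$ is the stabilizer of $\mathcal Z$, a closed subgroup of $\Gamma$. One must show that $H=\Gamma$.

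The following fact will be used twice. If $\varphi$ is a morphism from $\Gamma$ to a variety that is invariant under right multiplication by $H$, then $\varphi(\Psi(x))$ is rational in $x$. Indeed, its graph is the image of $\mathcal Z$ under a morphism, hence constructible.

\emph{Step 2: $H$ projects onto $\SL_n(\CC)$.} By Chevalley's theorem \cite[\S11.2]{Hum}, every closed subgroup of $\SL_n(\CC)$ is the stabilizer of a line $\Lambda$ in some rational representation $\rho$. Apply this to the projection of $H$. By Step~1, the line $\rho(\Phi(x))\Lambda$ is rational in $x$, so it is spanned by a polynomial vector $f(x)$ without zeros. Use an orthonormal basis for an $\SU(n)$-invariant Hermitian product. For real $x$, the orthogonal projector onto this line is
\[
 \Pi(x)=\frac{f(x)f(x)^\dag}{f(x)^\dag f(x)}=\rho(\Phi(x))\,\Pi(x_0)\,\rho(\Phi(x))^{-1}.
\]
The first expression is rational in $x$ and the second is entire. So $\Pi$ is a polynomial. Being bounded on $\RR$, it is constant. Therefore $\rho(\Phi(x))$ preserves $\Lambda$, and so does $d\rho(A(x))$, for all real $x$. Since $A$ is generating, $\Lambda$ is preserved by $\fg$, hence by $\SL_n(\CC)$.

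\emph{Step 3: $H$ contains $\{I\}\times\fg_\CC^p$.} The set $H_0=\{Y:(I,Y)\in H\}$ is a Zariski closed subgroup of $\fg_\CC^p$, hence a subspace. By Step~2 it is invariant under conjugation by $\SL_n(\CC)$. Suppose that it is proper. Since $\fg_\CC$ is irreducible, there is a nonzero $c\in\CC^p$ such that $\sum_ic_iY_i=0$ on $H_0$. Let $\Gamma$ act affinely on $\fg_\CC$ by
\[
 (g,Y)\cdot\eta=g\Big(\eta+\sum_ic_iY_i\Big)g^{-1}.
\]
The action of $H$ factors through $H/H_0\cong\SL_n(\CC)$. By complete reducibility it has a fixed point $\eta$. By Step~1, the entire function $B(x)=\Psi(x)\cdot\eta$ is rational, hence polynomial. Differentiation gives $\nabla B=\sum_ic_iw_i$. Taking real and imaginary parts in $\fg_\CC=\fg\oplus\iota\fg$ contradicts the independence of the $w_i$.
\end{proof}

For $d=M-1$ put
\[
 \mathcal I=\{B\in\fg[x]:\nabla B\in V[x]_d\}.
\]
The variations $\nabla B$ with $B\in\mathcal I$ are infinitesimal isomonodromic deformations in the sense of \cite{JMU}, but no result of that theory is needed.

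\begin{proposition}\label{rank}
Let $A$ be generating and let $\fh$ be a subspace of $\fg$. Assume that, for some $x_1\in\RR$ and some $W\in\SU(n)$,
\[
 \dim\{B\in\mathcal I:\;W^{-1}B(x_1)W-B(x_0)\in\fh\}\leq\delta .
\]
Then, for all real $x$ outside a discrete set, the map $V[x]_d\to\fg/\fh$, $w\mapsto Y_w(x)$, has rank at least $\min\{mM-\delta,\dim\fg/\fh\}$.
\end{proposition}

Note that $W$ need not be related to $\Phi(x_1)$.

\begin{proof}
Let $B_1,\dots,B_s$ be a basis of $\mathcal I$. By Lemma~\ref{degree} the $\nabla B_j$ are independent. Complete them to a basis of $V[x]_d$ by $w_1,\dots,w_p$, so that $p+s=mM$. The $w_i$ are independent modulo $\nabla\fg[x]$. For $(x,g,Y)\in\CC\times\Gamma$, form the matrix whose columns are the classes modulo $\fh_\CC$ of
\[
 Y_1,\dots,Y_p,\qquad g^{-1}B_j(x)g-B_j(x_0),\quad j=1,\dots,s .
\]
By \eqref{parts}, its value at $(x,\Psi(x))$ is the matrix of the map in the statement. At $(x_1,W)$ its last $s$ columns have rank at least $s-\delta$, and the $Y_i$ are free. So some minor of size $\min\{mM-\delta,\dim\fg/\fh\}$ is a nonzero regular function on $\CC\times\Gamma$. By Proposition~\ref{dense}, its value at $(x,\Psi(x))$ is a nonzero entire function of $x$.
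\end{proof}

\subsection{Proof of the Main Result}\label{proofmain}

Given $S\in V$, split $\fg$ orthogonally as
\[
 \fg=\fl\oplus\fr,\qquad \fl=\ker\ad_S,\qquad \fr=[S,\fg],
\]
and write $y=y^{\fl}+y^{\fr}$. One has $[\fl,\fl]\subset\fl$ and $[\fl,\fr]\subset\fr$, and $J=\ad_S|_{\fr}$ is invertible. Define
\[
 C=V\cap\fl,\qquad P=\{y^{\fr}:y\in V\}.
\]
Let $\Omega\subset V$ be the dense open set where the ranks of $\ad_S$ on $\fg$ and on $V$ are both maximal. Call the second rank $\kappa$. For $S\in\Omega$ one has $\dim P=\kappa$ and $\dim C=m-\kappa$. As $0\neq S\in C$, also $m\geq\kappa+1$.

\begin{lemma}\label{choiceS}
For $S\in\Omega$, the space $C$ is central in $\fl$. If $\kappa<2n-2$, there exist $S\in\Omega$ and $v\in S_0+V$ such that
\begin{equation}\label{inj}
 b\in C,\quad [b,v]\in P\quad\Longrightarrow\quad b=0 .
\end{equation}
\end{lemma}

\begin{proof} See Appendix~\ref{appS}. \end{proof}

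Let $\ft_0\subset\fg$ be the subalgebra of diagonal matrices. It has dimension $n-1$.

\begin{lemma}\label{choicet}
Let $0\neq S\in\fg$, and let $P\subset\fg$ be any subspace of dimension at most $n-1$. For all $U$ in a dense open subset of $\SU(n)$, no nonzero $b\in U\ft_0U^{-1}$ satisfies $[S,b]\in P$.
\end{lemma}

\begin{proof} See Appendix~\ref{appt}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Note that $d=M-1\geq1$.

\emph{(i) Choice of the data.} If $\kappa<2n-2$, take $S$ and $v$ from Lemma~\ref{choiceS}. Injectivity is an open condition, so one can fix $x_0>0$ large enough that
\begin{equation}\label{inj2}
 b\in C,\quad [b,v]+\frac{d}{x_0^{d+1}}\,J^{-1}[b,v]\in P\quad\Longrightarrow\quad b=0 .
\end{equation}
Here $[b,v]\in\fr$ because $C$ is central in $\fl$. If $\kappa\geq2n-2$, take any $S\in\Omega$, $v\in S_0+V$ and $x_0>0$.

Next choose $\ft=U\ft_0U^{-1}$ with $C\cap\ft^\perp=0$. Since $C$ is abelian, some such $\ft$ contains $C$, so by analyticity the condition holds for a dense open set of $U$. If $\kappa\leq n-1$, require also the conclusion of Lemma~\ref{choicet}. Take $W\in\SU(n)$ whose centralizer in $\fg$ is $\ft$. The map $y\mapsto y-WyW^{-1}$ then has kernel $\ft$ and image $\ft^\perp$.

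\emph{(ii) The perturbation.} Put $A_\epsilon=x^dS+\epsilon v$. For $B\in\fg[x]_{d+1}$ define
\[
 L_\epsilon B=\Big(B'-[A_\epsilon,B]\ \bmod V[x]_d,\ \ B(x_0+\epsilon)-WB(x_0)W^{-1}\Big).
\]
This is a matrix with entries polynomial in $\epsilon$. Let $\delta$ be the dimension of its kernel for all but finitely many $\epsilon$. The aim is to show that
\begin{equation}\label{goal}
 \delta=0\qquad\text{or}\qquad mM-\delta\geq N .
\end{equation}
The Smith normal form gives $\delta$ solutions of $L_\epsilon B_\epsilon=0$ that are polynomial in $\epsilon$ and independent at $\epsilon=0$. Let $\mathcal K$ be the span of their values at $0$. Then $\dim\mathcal K=\delta$, and each $B\in\mathcal K$ extends to a solution $B+\epsilon B_1+\cdots$.

\emph{(iii) Order zero.} For $B\in\mathcal K$ one has $B(x_0)\in\ft$ and $B'-x^d[S,B]\in V[x]_d$. The $\fr$-component of the latter is
\[
 (B^{\fr})'-x^dJB^{\fr}\in P[x]_d .
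\]
Comparing degrees shows that $B^{\fr}$ is constant and that $[S,B(x_0)]=JB^{\fr}\in P$. Let $\mathcal K_0=\{B\in\mathcal K:B(x_0)=0\}$. By the choice of $\ft$,
\begin{equation}\label{codim}
 \delta\leq n-1+\dim\mathcal K_0,\qquad\text{and}\qquad \delta=\dim\mathcal K_0\ \text{ if }\kappa\leq n-1 .
\end{equation}
If $B\in\mathcal K_0$, then $B^{\fr}=0$, so $B'$ has coefficients in $V\cap\fl=C$. Thus $B\in C[x]_{d+1}$ and $B(x_0)=0$, which gives
\begin{equation}\label{crude}
 \dim\mathcal K_0\leq M(m-\kappa).
\end{equation}

\emph{(iv) Order one: $\mathcal K_0=0$ if $\kappa<2n-2$.} Let $B=\sum_j\beta_jx^j\in\mathcal K_0$, with $\beta_j\in C$. At order $\epsilon$ the boundary condition reads
\[
 B'(x_0)+B_1(x_0)-WB_1(x_0)W^{-1}=0 .
\]
Hence $B'(x_0)\in C\cap\ft^\perp=0$. With $y=B_1^{\fr}$, the $\fr$-component of the differential condition at order $\epsilon$ is
\[
 y'-x^dJy+[B,v]\in P[x]_d .
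\]
As $\deg B\leq d+1$, this forces $y=y_0+xy_1$. The coefficients of $x^{d+1}$, of $x^j$ with $0<j<d$, and of $x^0$ give respectively
\[
 Jy_1=[\beta_{d+1},v],\qquad [\beta_j,v]\in P,\qquad y_1+[\beta_0,v]\in P .
\]
By \eqref{inj}, $B=\beta_0+\beta_dx^d+\beta_{d+1}x^{d+1}$. The equations $B(x_0)=B'(x_0)=0$ then yield $\beta_{d+1}=d\,x_0^{-d-1}\beta_0$. So $\beta_0$ satisfies the premise of \eqref{inj2}. Therefore $\beta_0=\beta_{d+1}=0$, and $B(x_0)=0$ gives $\beta_d=0$.

\emph{(v) Proof of \eqref{goal}.} Recall that $M\geq m\geq\kappa+1$.
\begin{itemize}
\item If $\kappa\leq n-1$, then $\delta=0$ by \eqref{codim} and (iv).
\item If $n\leq\kappa<2n-2$, then $\delta\leq n-1$, so $mM-\delta\geq(n+1)^2-(n-1)\geq N$.
\item If $\kappa\geq2n-2$, then \eqref{codim} and \eqref{crude} give
$mM-\delta\geq\kappa M-(n-1)\geq(n-1)(4n-3)\geq N$.
\end{itemize}

\emph{(vi) Conclusion.} Fix $\epsilon>0$ with $\dim\ker L_\epsilon=\delta$. Since $M\geq\widehat m$, there are $A\in\epsilon S_0+V[x]_d$ arbitrarily close to $A_\epsilon$ whose coefficients span $\hV$. Such an $A$ is generating. If it is close enough, replacing $A_\epsilon$ by $A$ in $L_\epsilon$ does not increase the dimension of the kernel. By Lemma~\ref{degree}, that kernel is the space considered in Proposition~\ref{rank}, with $\fh=0$ and $x_1=x_0+\epsilon$. By \eqref{goal}, the map $w\mapsto Y_w(x)$ has rank $\min\{mM,N\}$ for $x$ outside a discrete set.

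The change of time $t=\epsilon(x-x_0)$ turns $\Phi'=A\Phi$ into \eqref{sys} with a control $u^*\in\mathcal P_M$. It identifies the variations $w\in V[x]_d$ with the variations of $u^*$ in $\mathcal P_M$. Thus $dF_T(u^*)$ has rank $\min\{mM,N\}$ for $T$ outside a discrete set. This rank is the largest possible and $F_T$ is analytic, so it is the rank at almost all $u$.

If $S_0=0$, then $F_T(u)=F_1(Tu(T\,\cdot))$, so the generic rank does not depend on $T$. The statement on $G$ follows from \eqref{GF}.
\end{proof}

\subsection{Proof of the Single-Input Result}\label{proofsingle}

\begin{proof}[Proof of Theorem~\ref{single}]
Take $S=S_1$, $x_0=0$ and $A=S_0+x^dS$, with $d=M-1\geq2$. This $A$ is generating, and $S_0^{\fr}\neq0$. One first shows that $\mathcal I=\RR A$.

Consider a nonzero $B=\sum_j\beta_jx^j\in\fg[x]$ of degree $e$ such that
\begin{equation}\label{gen}
 \nabla B=f(x)S+cS_0,\qquad f=\textstyle\sum_jf_jx^j\in\RR[x],\quad c\in\RR .
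\end{equation}
The $\fr$-component is $x^dJB^{\fr}=(B^{\fr})'-[S_0,B]^{\fr}-cS_0^{\fr}$. So $\deg B^{\fr}\leq e-d$, and $B^{\fr}=0$ if $e<d$. Suppose $e\geq2$. Then $\beta_e,\beta_{e-1}\in\fl$, and the $\fl$-component of \eqref{gen} gives
\[
 -[S_0^{\fl},\beta_e]=f_eS,\qquad e\beta_e-f_{e-1}S=[S_0^{\fl},\beta_{e-1}].
\]
The two sides of the first equation are orthogonal, so both vanish. The two sides of the second then lie in the kernel and in the image of $\ad_{S_0^{\fl}}$, so they vanish as well. Hence $\beta_e\in\RR S$.

Both $A$ and $xA$ satisfy \eqref{gen}, with $c=0$ and $c=1$ respectively. By Lemma~\ref{degree} and two applications of the preceding paragraph, every $B\in\mathcal I$ can be written as $(c_1x+c_2)A+\widetilde B$ with $\widetilde B\in\fl[x]_{d-1}$. The $\fr$-component of the equation for $\widetilde B$ is $[S_0^{\fr},\widetilde B]=c_1S_0^{\fr}$. Its two sides are orthogonal, so $c_1=0$. If $\widetilde B\neq0$, its leading coefficient $b\in\fl$ satisfies $[S_0,b]\in\RR S$. This bracket is also orthogonal to $S$. Then $b$ commutes with $S_0$ and $S$, which is impossible. So $\mathcal I=\RR A$.

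Let $\fh\neq\fg$ be the Lie algebra of $K$. The conjugates of $S$ span $\fg$, so $W^{-1}SW\notin\fh$ for some $W\in\SU(n)$. For large $x_1$ one has $W^{-1}A(x_1)W-A(0)\notin\fh$. Proposition~\ref{rank} applies with $\delta=0$. It gives the stated rank at $u(t)=t^d$, for $T$ outside a discrete set, and analyticity extends it to almost all $u$. For pure states, take for $K$ the stabilizer of a line of $\CC^n$.
\end{proof}

\section{Concluding Remarks}\label{concl}

For polynomial controls with $M\geq\widehat m$, and apart from a discrete set of final times, the dimension of the set of generated gates depends on a controllable system only through $m$ and $n$. For driftless systems this answers the question about harmonics raised by \cite{SPR}: when $m\leq n$, the switched law \eqref{switched} generates every gate in finitely many periods with precisely the number of harmonics that counting requires.

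The results concern ranks, and they give no bound on the smallest singular value of the Jacobian. The number $j_0$ of periods in Theorem~\ref{exact} is therefore not estimated. It is not claimed that a single pulse reaches all of $\SU(n)$, or that a fidelity has no local maxima in these coordinates. With a drift, two questions remain: whether $\mathcal E$ can always be taken empty, and whether the count holds for the harmonics \eqref{sine}, whose frequencies are tied to the duration. For driftless systems, Section~\ref{appl} shows that the answer can differ in the range $M<m$.

\appendix

\section{Proof of Lemma~\ref{choiceS}}\label{appS}

Both appendices use an elementary fact. Let $L(s)$ be a smooth family of linear maps of locally constant rank, and let $\dot L$ be any directional derivative at $s$. Every element of $\ker L(s)$ extends to a smooth section of the kernels. Differentiating gives
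\begin{equation}\label{CR}
 \dot L\,(\ker L(s))\subset\mathrm{im}\,L(s).
\end{equation}

\emph{(i) Structure of $C$.} Let $S\in\Omega$ and $b\in C$. For small $\tau\neq0$, the map $\ad_{S+\tau b}$ preserves $\fl$ and $\fr$ and is invertible on $\fr$. Its rank cannot exceed that of $\ad_S$, so $[b,\fl]=0$. This is the first assertion.

The operators $R_b=J^{-1}\ad_b|_{\fr}$, $b\in C$, are symmetric. They commute with one another and with $J$. Applying \eqref{CR} to $\ad_S|_V$ gives $[b,V]\subset[S,V]=JP$, that is, $R_bP\subset P$. Let $\fr=\bigoplus_\alpha\fr_\alpha$ be the decomposition into joint eigenspaces, with $R_b=\alpha(b)$ on $\fr_\alpha$. Then $P=\bigoplus_\alpha(P\cap\fr_\alpha)$, and $[b,y]=\sum_\alpha\alpha(b)Jy_\alpha$ for $y\in\fg$, where $y_\alpha$ is the component of $y$ in $\fr_\alpha$. So $[b,y]\in P$ if and only if $Jy_\alpha\in P$ for all $\alpha$ with $\alpha(b)\neq0$.

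The affine space $S_0+V$ spans $\hV$. It thus contains a point $v$ outside all those subspaces $\{y\in\hV:Jy_\alpha\in P\}$ that are proper in $\hV$. For this $v$, the conditions $b\in C$ and $[b,v]\in P$ imply that $b$ belongs to
\[
 C_1(S)=\{b\in C:[b,\hV]\subset P\}.
\]
It remains to show that, if $C_1(S)\neq0$ for all $S\in\Omega$, then $\kappa\geq2n-2$.

\emph{(ii) A smooth family.} Assume that $C_1(S)\neq0$ on $\Omega$. Put $\hV_1=\hV$ and $\hV_{j+1}=\hV_j+[\hV,\hV_j]$, so that $\hV_j=\fg$ for large $j$. The space $C_1(S)$ is the kernel of a linear map depending smoothly on $S\in\Omega$. On some nonempty open set there is therefore a smooth section $0\neq b(S)\in C_1(S)$. After shrinking this set, $\ad_{b(S)}$ has constant rank on each $\hV_j$. Fix $S$ in it, and write
\[
 b=b(S),\qquad \fz=\ker\ad_b,\qquad Q=[b,\hV],\qquad D=\{db(S)c:c\in V\}\subset V .
\]
Since $R_b$ is symmetric and preserves $P$,
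\[
 JR_bP=[b,V]\subset Q\subset P\cap\mathrm{im}\,R_b=R_bP .
\]
Comparing dimensions gives $Q=R_bP=JR_bP$, and so $[b,Q]=Q$. Differentiating $[S,b(S)]=0$ gives $(db(S)c)^{\fr}=R_bc^{\fr}$. Hence $[b,D]=[b,Q]=Q$. As $\ad_b$ is injective on $\fz^\perp\supset Q$, both $D$ and $\hV$ project onto $Q$ along $\fz$. In other words,
\begin{equation}\label{split}
 \hV=D+(\hV\cap\fz),\qquad \hV+\fz=Q\oplus\fz .
\end{equation}
Applying \eqref{CR} to $\ad_{b(S)}|_{\hV_j}$ yields
\begin{equation}\label{Dz}
 [D,\hV_j\cap\fz]\subset[b,\hV_j].
\end{equation}

\emph{(iii) One has $[\hV,\hV]\subset Q\oplus\fz$.} The map $(y,w)\mapsto[b,[b,y]]-[b,w]$ on $\hV\times\hV$ has image $Q$, so its rank is constant as $S$ varies. By \eqref{CR}, for $(y,w)$ in its kernel and $z\in D$,
\begin{equation}\label{second}
 [z,[b,y]]+[b,[z,y]]-[z,w]\in Q .
\end{equation}
The same holds after complexification. Take $z=z'+z''$ and $y=y'+y''$ in $D_\CC$, where $z'',y''\in\fz_\CC$, and where $z',y'\in Q_\CC$ are eigenvectors of $\ad_b$ with eigenvalues $\lambda,\mu\neq0$. One may take $w=\mu y$, and \eqref{second} becomes
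\[
 (\lambda+\mu)[z',y']+(\lambda-\mu)[z',y'']+\mu[z'',y']-\mu[z'',y'']\in Q_\CC .
\]
The four terms lie in the eigenspaces of $\ad_b$ for $\lambda+\mu$, $\lambda$, $\mu$ and $0$. Since $Q_\CC$ is invariant, it contains each spectral component of the sum. The component for $\mu$ is $\mu[z'',y']$, because the second term vanishes when $\lambda=\mu$. Thus $[z'',y']\in Q_\CC$. Exchanging $y$ and $z$ gives $[z',y'']\in Q_\CC$. Finally, $[z',y']$ lies in $Q_\CC$ if $\lambda+\mu\neq0$, and in $\fz_\CC$ otherwise. Hence $[z,y]\in Q_\CC\oplus\fz_\CC$.

By \eqref{split}, such elements of $D_\CC$ together with $\hV\cap\fz$ span $\hV_\CC$. The remaining brackets are covered by \eqref{Dz} with $j=1$ and by $[\fz,\fz]\subset\fz$.

\emph{(iv) Induction.} Suppose that $\hV_j\subset Q\oplus\fz$, which is true for $j=1$. Then $\hV_j=\hV+(\hV_j\cap\fz)$ and $[b,\hV_j]=Q$. By \eqref{split}, \eqref{Dz} and (iii),
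\[
 [\hV,\hV_j]\subset[\hV,\hV]+[D,\hV_j\cap\fz]+[\fz,\fz]\subset Q\oplus\fz .
\]
It follows that $\fg=Q\oplus\fz$. The nonzero traceless matrix $b$ has at least two distinct eigenvalues, so $\dim\fz\leq(n-1)^2$. Since $Q\subset P$, one obtains $\kappa\geq\dim Q\geq2n-2$. \qed

\section{Proof of Lemma~\ref{choicet}}\label{appt}

For a connected graph $\mathcal G$ on $\{1,\dots,n\}$, let $\fg_{\mathcal G}\subset\fg$ be the space of matrices supported on the diagonal and on the edges of $\mathcal G$.

\emph{(i) For $U$ in a dense open set, $\ad_S$ has rank at least $2n-2$ on $U\fg_{\mathcal G}U^{-1}$.} Suppose not. By analyticity, $\ad_{U^{-1}SU}$ has rank less than $2n-2$ on $(\fg_{\mathcal G})_\CC$ for all $U\in\SU(n)$, and hence for all $U\in\SL_n(\CC)$. The same bound then holds for every limit of scalar multiples of conjugates of $S$.

Since $S$ is not scalar, one of its conjugates has a nonzero $(1,n)$ entry. Conjugate it by $\mathrm{diag}(\tau,1,\dots,1,\tau^{-1})$, divide by $\tau^2$, and let $\tau\to\infty$. The limit is a nilpotent matrix of rank one. So the bound holds for all such matrices. Take $E=\psi\chi^{\top}$, where $\chi=(1,\dots,1)^{\top}$ and $\psi=(1,\dots,1,1-n)^{\top}$. Then
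\[
 [y,E]=(y\psi)\chi^{\top}-\psi(y^{\top}\chi)^{\top}.
\]
A covector $(\xi,\eta)$ annihilates the image of $y\mapsto(y\psi,y^{\top}\chi)$ on $(\fg_{\mathcal G})_\CC+\CC I$ exactly when $\xi_i/\chi_i=-\eta_j/\psi_j$ for $i=j$ and for all edges $\{i,j\}$. By connectedness these equations then hold for all $i,j$. So this image is the same as the image of all $n\times n$ matrices. Therefore $\ad_E$ has the same rank on $(\fg_{\mathcal G})_\CC$ as on $\CC^{n\times n}$, namely $2n-2$. This is a contradiction.

\emph{(ii) Conclusion.} Consider the maps
\[
 L(U):\ft_0\times P\to\fg,\qquad (y,p)\mapsto[S,UyU^{-1}]-p .
\]
Take $U$ in the dense open set where $L(U)$ has maximal rank and where (i) holds for every connected graph. Suppose that $L(U)$ is not injective. Then its rank is at most $2n-3$, and its kernel contains some $(y,p)$ with $y\neq0$. Put $b=UyU^{-1}$ and $\ft=U\ft_0U^{-1}$. By \eqref{CR}, $[S,[\fg,b]]\subset\mathrm{im}\,L(U)$. This image also contains $[S,\ft]$, so $\ad_S$ has rank at most $2n-3$ on $\ft+[\fg,b]$.

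But $\ft+[\fg,b]=U\fg_{\mathcal G}U^{-1}$, where $\mathcal G$ joins $i$ and $j$ when $y_{ii}\neq y_{jj}$. This graph is connected because $y$ is not scalar, which contradicts (i). Hence $L(U)$ is injective, as required. \qed

\end{document}
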